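# Resilient Observation Selection beyond Trees: A Complexity Trichotomy for Minor-Closed Classes of Covariance Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** An operator who predicts a Gaussian variable from $N$ sensors may lose $K$ of them to a denial-of-service attack. Laszka, Vorobeychik, and Koutsoukos showed that an optimal resilient selection can be found in polynomial time when the covariance graph is a tree. We determine how far this result extends. For positive definite rational covariances and exact optimization, we prove that on every minor-closed class of covariance graphs the problem is polynomial-time solvable, NP-complete, or $\Sigma_2^p$-complete. Four explicit families of graphs decide which case occurs. In particular, the problem is NP-complete on trees with one additional edge, even for $K=1$, and $\Sigma_2^p$-complete on outerplanar graphs. We also classify the attacker's problem: it is NP-complete in the third case and polynomial-time solvable in the other two.

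## I. Introduction

Sensors that monitor roads, power grids, and other large systems are few in number and exposed to attack. Laszka, Vorobeychik, and Koutsoukos [13] modeled their placement as a two-stage problem. A designer selects $N$ observations, an adversary removes $K$ of them, and the outcome is the posterior variance of a target variable. They proved that the problems of both players are NP-hard, and that both become easy when the nonzero covariances form a tree.

Covariance structures are rarely exact trees, so it is natural to ask whether the algorithm extends to graphs with few cycles or small treewidth. It is also natural to ask whether the two stages ever make the problem harder than NP.

We answer these questions for all classes of covariance graphs that are closed under deletion and contraction. On the negative side, one cycle and one attacked sensor suffice for NP-hardness. On outerplanar graphs, which have treewidth at most two, the designer's problem is $\Sigma_2^p$-complete. Hence it has no polynomial-time reduction to integer linear programming unless the polynomial hierarchy collapses. On the positive side, we give exact polynomial-time algorithms for both players. Unless P = NP, they cover every minor-closed class on which such algorithms exist.

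Section II reviews related work, and Section III defines the problems. Section IV presents the results, and Section V concludes. The Appendix contains the proofs.

## II. Related Work

### A. Observation Selection

Das and Kempe [9] solve the non-resilient problem on tree covariance graphs by dynamic programming. Laszka et al. [13] extend tractability on trees to the resilient problem, and theirs is the result closest to ours. Bhathena et al. study the related problem of quadratic minimization with indicator variables, on trees [2] and on graphs of bounded treewidth under growth and margin assumptions [3]. Bienstock and Chen [4] reduce Subset Sum to a constrained variant of treewidth two. The problems in [2]–[4] have no adversary.

### B. Resilient Sensor Placement

Orlin et al. [16], Tzoumas et al. [19], and Bogunovic et al. [6] give approximation algorithms for selection under adversarial removals. Ye et al. [21] prove NP-hardness and give a pseudo-polynomial algorithm for a Kalman filtering version with non-uniform costs. Caprara et al. [7] prove $\Sigma_2^p$-completeness for bilevel knapsack problems. We know of no earlier classification of resilient selection by covariance graph.

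### C. Techniques

We borrow the elimination of subtrees from [9], the Sidon set construction of Erdős and Turán [11], and the idea of extremal separators, as used by Marx [15]. Short zero-sum exchanges are a standard tool in integer programming [10]. Chudnovsky et al. [8] describe the graphs that exclude a large fan, one of our four families, but we do not use their theorem.

## III. Problem Formulation

### A. Gaussian Process Regression

The target $Y$ and the possible observations $V$ are jointly Gaussian, with a rational positive definite covariance matrix $\Sigma$. Let $C=\Sigma_{VV}$ and $b=\Sigma_{VY}$. Observing $T\subseteq V$ reduces the variance of $Y$ by

$$f(T)=\sigma_Y^2-\sigma^2_{Y|T}=\max\{\,2b^\top x-x^\top Cx : x_v=0\text{ for all }v\notin T\,\}.\tag{1}$$

### B. Resilient Observation Selection

The value of a selection $S$ is
$$\varphi(S)=\min_{A\subseteq S,\ |A|\le K}f(S\setminus A).$$
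Both $f$ and $\varphi$ are nondecreasing, so the size constraints of both players may be read as equalities or as upper bounds. The following are the decision problems of [13], with the threshold placed on the variance reduction.

*Definition 1 (Optimal Attack Problem):* Given $\Sigma$, $K$, and $\rho$, is there a set $A\subseteq V$ with $|A|\le K$ and $f(V\setminus A)\le\rho$? Here $V$ is the selection under attack.

*Definition 2 (Resilient Selection Problem):* Given $\Sigma$, $N$, $K$, and $\rho$, is there a set $S\subseteq V$ with $|S|=N$ and $\varphi(S)\ge\rho$?

Since $f$ is computable in polynomial time, these problems lie in NP and $\Sigma_2^p$, respectively.

### C. Covariance Graphs

The *covariance graph* $G$ has vertex set $V\cup\{Y\}$ and an edge for each nonzero off-diagonal entry of $\Sigma$, of either sign. Restricting a problem to a class $\mathcal G$ means requiring $G\in\mathcal G$. The target may be any vertex. We use two consequences of (1).

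- **(F1)** $f(T)$ is the sum of $f(D)$ over the components $D$ of $G[T]$, and components not adjacent to $Y$ contribute zero.
- **(F2)** If $X\subseteq V$ meets every path from $Y$ to $A$, then $f(S\setminus X)\le f(S\setminus A)$. Indeed, the components of $G[S\setminus X]$ adjacent to $Y$ avoid $A$.

For $t\ge3$, consider the following graphs.

- The complete bipartite graph $K_{2,t}$.
- The *fan* $F_t$ consists of a path on $t$ vertices and a hub adjacent to all of them.
- The *saw* $W_t$ consists of $F_{t+1}$ and, for each edge of its path, a new vertex adjacent to both ends of that edge.
- The *corona* $O_t$ is a $t$-cycle with a pendant vertex attached to each of its vertices.

In each family, every member is a minor of the next.

## IV. Analysis

Our main result is the following classification.

**Theorem 1.** *Let $\mathcal G$ be a minor-closed class of graphs.*

1. *If $\mathcal G$ contains all $K_{2,t}$ or all saws, then resilient selection on $\mathcal G$ is $\Sigma_2^p$-complete, and the attack problem is NP-complete.*
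2. *If case 1 does not apply and $\mathcal G$ contains all fans or all coronas, then resilient selection is NP-complete, and the attack problem is solvable in polynomial time.*
3. *Otherwise, both problems are solvable in polynomial time.*

For example, outerplanar and series-parallel graphs fall under case 1, and cactus graphs fall under case 2. Graphs whose blocks have bounded size fall under case 3.

We treat the attacker in Section IV-A, the designer's hard cases in Section IV-B, and the designer's tractable case in Section IV-C.

### A. Attack Problem for a Given Selection

**Theorem 2.** *The attack problem is NP-complete on the minors of the graphs $K_{2,t}$, and also on the subgraphs of saws.*

Without these two structures, some optimal attack leaves only pieces with small boundaries.

**Lemma 1.** *For every $t$ there is a $c$ with the following property. If $G$ has neither $K_{2,t}$ nor $W_t$ as a minor, then there is an optimal attack $A$ such that every component of $G-Y-A$ has at most $c$ neighbors in $A$.*

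**Theorem 3.** *For fixed $t$, an optimal attack can be found in polynomial time on graphs that have neither $K_{2,t}$ nor $W_t$ as a minor.*

### B. Resilient Observation Selection Problem

On the same two families, the designer's problem is complete for the second level of the polynomial hierarchy.

**Theorem 4.** *Resilient selection is $\Sigma_2^p$-complete on the minors of the graphs $K_{2,t}$, and also on the subgraphs of saws.*

The designer's problem can be hard even when attacks are easy to find. A cycle through $Y$ can be attacked on either side of $Y$, and the designer must balance the two outcomes.

**Theorem 5.** *Resilient selection is NP-hard for $K=1$ on connected subgraphs of coronas with exactly one cycle.*

The reductions for Theorems 2, 4, and 5 use exponentially small differences in variance. The next one does not.

**Theorem 6.** *Resilient selection is strongly NP-hard on subgraphs of fans. This holds even if $b$ is the all-ones vector and $C$ is tridiagonal, with entries in $\{0,\frac18,\frac34,\frac78\}$ and eigenvalues in $[\frac12,1]$.*

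### C. Special Case: Bounded Thread Number

*Definition 3:* A *thread* is a path whose inner vertices have degree two in $G$. The *thread number* of $G$ is the least $r$ such that every block (bridge or maximal 2-connected subgraph) is a union of at most $r$ threads.

Trees have thread number one. For bounded thread number, each component of $G-Y$ offers only polynomially many useful selections. The adversary's shared budget still couples the components, and the next lemma handles this coupling.

**Lemma 2.** *Suppose that each of $m$ groups has a list of options. Each option $o$ has a nonnegative integer size and a profile $g_o:\{0,\dots,\Delta\}\to\mathbb Q$. Let $m\ge 2\Delta$ and $K\le m\Delta$. We wish to choose one option $o_i$ per group, with total size at most $N$, so as to maximize*
$$\min\Big\{\sum_i g_{o_i}(a_i): a_i\in\{0,\dots,\Delta\},\ \sum_i a_i=K\Big\}.$$
*This takes $(L+N+\Delta)^{O(\Delta^2)}$ arithmetic operations, where $L$ is the total number of options.*

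**Theorem 7.** *On graphs of thread number at most $r$, an optimal resilient selection can be found with $|V|^{O(r^3)}$ arithmetic operations on numbers of polynomial length.*

**Lemma 3.** *For every $t$, the graphs with none of $K_{2,t}$, $F_t$, and $O_t$ as a minor have bounded thread number.*

*Proof of Theorem 1.* Case 1 follows from Theorems 2 and 4. In the other cases, $\mathcal G$ excludes $K_{2,t}$ and $W_t$ for some $t$. Theorem 3 then solves the attack problem, which also places resilient selection in NP. Theorems 5 and 6 complete case 2. In case 3, $\mathcal G$ excludes $K_{2,t}$, $F_t$, and $O_t$ for some $t$, so Lemma 3 and Theorem 7 apply. ∎

## V. Conclusion

We classified the exact complexity of resilient observation selection and of the attack problem on all minor-closed classes of covariance graphs. Unless P = NP, tractability on trees extends to precisely those classes that have bounded thread number. Our hardness results concern exact solutions, and they leave open the existence of approximation schemes on these classes.

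## Appendix

Two disjoint vertex sets are *adjacent* if an edge joins them. Suppose that $U$, $W$, and $t$ further sets are disjoint and connected, and that each of the further sets is adjacent to both $U$ and $W$. Then $G$ has a $K_{2,t}$ minor, and we call $U$ and $W$ its *poles*.

In the reductions, $O(\cdot)$ hides factors of size at most $2^{\mathrm{poly}}$ in the input length, independent of the small parameter $\varepsilon$ or $\eta$. That parameter can therefore be made small enough with polynomially many bits. We write $c(I)=\sum_{i\in I}c_i$, and similarly for other weights. The NP-hardness of Subset Sum and Vertex Cover is due to Karp [12].

### A. Two Auxiliary Lemmas

**Lemma 4.** *Let $G$ have no $K_{2,t}$ minor, and let $U,W$ be disjoint connected sets. Suppose that $W$ contains $t^m$ disjoint connected subsets, each adjacent to $U$. Then $W$ contains disjoint connected sets $D_1,\dots,D_m$, each containing one of these subsets, such that $D_i$ is adjacent to $D_{i+1}$ for all $i<m$.*

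*Proof.* Grow the subsets into a partition of $W$ into connected parts. A part adjacent to $t$ others would give a $K_{2,t}$ minor whose poles are $U$ and that part. So the adjacency graph of the parts is connected, has $t^m$ vertices, and has maximum degree less than $t$. It therefore contains a path on $m$ vertices. ∎

**Lemma 5.** *Let $P_\emptyset$ be a rational quadratic polynomial in base variables $x$, with $P_\emptyset(0)=0$. Let $\ell_1,\dots,\ell_m$ be rational affine functions, let $\omega_j>0$ be rational, and put*
$$P_Z=P_\emptyset+\sum_{j\in Z}\omega_j\ell_j^2 .$$
*Suppose that $P_{\{1,\dots,m\}}$ is strictly concave. Then we can construct in polynomial time an instance with one observation for each base variable and one for each index $j$, such that:*

- *$f(T)$ is the maximum of $P_Z$ with the base variables outside $T$ set to zero, where $Z$ is the set of indices in $T$;*
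- *edges between base variables correspond to the cross terms of $P_\emptyset$, and edges from base variables to $Y$ correspond to its linear terms;*
- *$j$ is adjacent only to the variables of $\ell_j$ and, if $\ell_j(0)\ne0$, to $Y$.*

*Proof.* The polynomial
$$P_\emptyset+\sum_j\omega_j(2z_j\ell_j-z_j^2)=P_{\{1,\dots,m\}}-\sum_j\omega_j(z_j-\ell_j)^2$$
is strictly concave in $(x,z)$ and vanishes at zero. Read off $b$ and $C$ from it as in (1). Setting $\sigma_Y^2=f(V)+1$ makes $\Sigma$ positive definite. Maximizing over $z_j$ for $j\in Z$, with the other $z_j$ set to zero, gives $P_Z$. ∎

### B. Proof of Lemma 1

Choose an optimal attack $A$ of minimum size. Subject to this, let the component of $Y$ in $G-A$ be as small as possible. Then $A$ has two properties.

**(i)** There are paths $P_a$ from $Y$ to the vertices $a\in A$ that are disjoint except at $Y$. Otherwise, Menger's theorem gives a smaller set meeting all paths from $Y$ to $A$, and that set is an optimal attack by (F2).

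**(ii)** No vertex $v\notin\{Y,a\}$ separates a vertex $a\in A$ from $Y$. Such a $v$ would be an inner vertex of $P_a$. By (F2), replacing $a$ with $v$ would give an optimal attack of the same size in which the component of $Y$ is smaller.

Let $m=10t^3$. Suppose that a component $D$ of $G-Y-A$ has at least $t+t^m$ neighbors in $A$. We will find a $W_t$ minor.

*Step 1: a long path.* For fewer than $t$ of these neighbors $a$ does $P_a$ avoid $D$, since otherwise $Y$ and $D$ are the poles of a $K_{2,t}$ minor. For each of the others, the interior of $P_a$ is nonempty and lies in $D$. Lemma 4 gives disjoint connected sets $D_1,\dots,D_m\subseteq D$ and distinct vertices $a_1,\dots,a_m\in A$ such that $D_i$ is adjacent to $Y$, to $a_i$, and (for $i<m$) to $D_{i+1}$. Take a path $Q$ that runs through $D_1,\dots,D_m$ in order and meets each $D_i$ in a nonempty subpath $Q_i$.

Call $i$ *good* if $Q_i$ is adjacent to $Y$. If $i$ is not good, then some component of $D_i\setminus Q_i$ is adjacent to both $Y$ and $Q$. Using the poles $Y$ and $Q$, we see that fewer than $t$ indices are not good.

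*Step 2: many pieces attached to the path.* For good $i$, let $B_i$ be the component of $G-Y-Q$ that contains $a_i$. It is adjacent to $Q_i$, because $D_i$ is connected and adjacent to $a_i$.

A component $B$ equals $B_i$ for fewer than $t$ good indices (use the poles $Y$ and $B$). Fewer than $t$ distinct $B_i$ are adjacent to $Y$ (use the poles $Y$ and $Q$). We can therefore keep at least $(m-t)/t-t\ge t(4t+3)$ good indices whose components $B_i$ are distinct and not adjacent to $Y$.

By (ii), each of these $B_i$ has at least two neighbors on $Q$. Let $I_i$ be the subpath of $Q$ between a neighbor of $B_i$ in $Q_i$ and another neighbor of $B_i$.

*Step 3: the saw.* Each edge of $Q$ lies in fewer than $t$ of the intervals $I_i$. Otherwise, the two sides of that edge would be the poles of a $K_{2,t}$ minor. The intervals can thus be split into fewer than $t$ classes of pairwise edge-disjoint intervals. One class has at least $4t+3$ members. Call the first $4t+3$ of them $J_1,J_2,\dots$, in order along $Q$.

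Each $J_k$ contains a vertex of its own good segment $Q_i$, and these segments are distinct. For any three consecutive intervals, the segment of the middle one therefore lies within the part of $Q$ that the three intervals span.

Delete one edge from each of $J_4,J_8,\dots,J_{4t}$. This splits $Q$ into $t+1$ subpaths, each of which contains a good segment and so is adjacent to $Y$. Two consecutive subpaths are adjacent to each other, and both are adjacent to the component $B_i$ of the interval that was cut. Contracting the subpaths and these $t$ components gives a $W_t$ minor, a contradiction. ∎

### C. Proof of Theorem 3

Let $\mathcal D$ consist of all components of $G-Y-X$, for all $X\subseteq V$ with $|X|\le c$. This family has polynomial size. By Lemma 1, some optimal attack leaves only components in $\mathcal D$.

Label each $v\in V$ either "removed" or with a set $D\in\mathcal D$ that contains $v$. For all adjacent $u,v\in V$, impose the following constraint: if $u$ has label $D$, then $v$ has label $D$ when $v\in D$, and $v$ is removed when $v\notin D$. Valid labelings correspond exactly to the attacks that leave only components in $\mathcal D$. Charge $f(D)/|D|$ for each vertex labeled $D$. By (F1), the total charge is the value of $f$ after the attack.

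Graphs that exclude a fixed planar minor, such as $K_{2,t}$, have bounded treewidth [17]. A tree decomposition of bounded width can then be found in linear time [5]. Run the standard dynamic program on it, with states that record the labels in a bag and the number of vertices removed so far. There are polynomially many states, and the program finds a cheapest valid labeling with at most $K$ removals. ∎

### D. Proofs of Theorems 2 and 4

The following problem is $\Sigma_2^p$-complete [1], [18]. Given two lists of $n$ integers and an integer $B$, is there a sublist of the first such that no sublist of the second brings the total to $B$?

Append $n$ zeros to each list. Call the entries of the first list *light items* and those of the second *heavy items*, and write $c_j$ for their values. The question becomes:

$(\ast)$ Is there a set $I$ of $n$ light items such that $c(I)+c(J)\ne B$ for every set $J$ of $n$ heavy items?

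Let $w_j=1/(2n)$ for light items and $w_j=8$ for heavy items. For a small $\varepsilon>0$, put $q_j=\varepsilon c_j/w_j$ and $p_j=1+q_j$. For a set $Z$ of items, define
$$h(\tau)=(4+2\varepsilon B)\tau-2\tau^2,\qquad \Phi_Z(\tau)=h(\tau)+\sum_{j\in Z}w_j(p_j-q_j\tau)^2 .$$
We have $\Phi_Z(0)=w(Z)+O(\varepsilon)$. Expanding around $\tau=1$ gives
$$\mu(Z):=\max_\tau\Phi_Z(\tau)=2+2\varepsilon B+w(Z)+\frac{\varepsilon^2\,(B-c(Z))^2}{2-\sum_{j\in Z}w_jq_j^2}.\tag{2}$$

For each of the two families, we build an instance whose observations are the items and some *connectors*. We also compute a number $\lambda$. If $T$ consists of the items $Z$ and all but $k$ connectors, the instance will satisfy
$$|f(T)-\lambda-\mu(Z)|\le\varepsilon^2/8\qquad\text{for }k=0,\tag{3}$$
$$w(Z)-12\lfloor k/2\rfloor-O(\varepsilon)\le f(T)-\lambda\le w(Z)+O(\varepsilon)\qquad\text{for }k\ge1.\tag{4}$$

*Construction for $K_{2,t}$.* Apply Lemma 5 to $P_Z=\Phi_Z$, with the single connector $\tau$. Then (3) and (4) hold with $\lambda=0$. The graph is a subgraph of $K_{1,1,4n}$, which is a minor of $K_{2,4n+1}$.

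*Construction for saws.* We simulate $\tau$ by a path of tightly coupled variables. The connectors are $u_1,v_1,\dots,u_{4n},v_{4n}$. Let $M=\varepsilon^{-3}$, and put
$$\tau=u_1,\qquad \delta_j=M^2(u_j-v_j),\qquad \gamma_j=M(v_j-u_{j+1})\quad(j<4n).$$
Define
$$P_Z=h(\tau)-\sum_j\gamma_j^2+\sum_jw_j\Big(p_j\delta_j-\frac{\delta_j^2}{2}\Big)+\sum_{j\in Z}\frac{w_j}{3}(\delta_j-q_ju_j)^2 .$$
In the graph given by Lemma 5, edges between connectors lie on the path $u_1v_1u_2v_2\cdots$. Item $j$ is adjacent only to $u_j$ and $v_j$, and in particular not to $Y$. The graph is thus a subgraph of a saw with hub $Y$.

The vector $y=(\tau,\delta,\gamma)$ is an invertible linear function of the connectors. Every connector differs from $\tau$ by $O(\|y\|/M)$. Let $\tilde P_Z$ be $P_Z$ with $u_j$ replaced by $\tau$ in the last sum. Then
$$|P_Z-\tilde P_Z|=O(\|y\|^2/M).$$
Since $w_j/2-w_j/3\ge1/(12n)$, the quadratic parts of both polynomials are at most $-\|y\|^2/(24n)$ for small $\varepsilon$. So Lemma 5 applies. Moreover, both polynomials vanish at zero, so their maximizers over any linear subspace satisfy $\|y\|=O(1)$.

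The polynomial $\tilde P_Z$ can be maximized over each $\delta_j$ separately, using
$$\max_\delta\Big(p\delta-\frac{\delta^2}2\Big)=\frac{p^2}2,\qquad \max_\delta\Big(p\delta-\frac{\delta^2}2+\frac{(\delta-q\tau)^2}3\Big)=\frac{p^2}2+(p-q\tau)^2 .$$
With $\lambda=\sum_jw_jp_j^2/2$, we obtain $\max_{\delta,\gamma}\tilde P_Z=\lambda+\Phi_Z(\tau)$. This proves (3), as the error is $O(\varepsilon^3)$.

If some connector is set to zero, then $\tau=O(1/M)$ at the maximizer. This proves the upper bound in (4).

For the lower bound, we exhibit a feasible point. If both $u_j$ and $v_j$ are missing from $T$, both are zero. Otherwise, set one of them to zero, namely the missing one if there is one. Choose the other so that $\delta_j=3p_j$ if $j\in Z$, and $\delta_j=p_j$ if $j\notin Z$. These are the optimal values for $\tau=0$. All connectors are now $O(1/M^2)$, so $\tau$ and $\gamma$ are $O(1/M)$. Compared with $\lambda+\Phi_Z(0)$, each fully missing pair loses at most $\frac32w_jp_j^2\le12+O(\varepsilon)$. There are at most $\lfloor k/2\rfloor$ such pairs, which proves (4).

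*The reduction.* Let $K=n$, let $N$ be $3n$ plus the number of connectors, and let
$$\rho=\lambda+8n+\tfrac52+2\varepsilon B+\varepsilon^2/4 .$$
Call a selection of size $N$ *canonical* if it contains all connectors and all heavy items. It then contains exactly $n$ light items.

Non-canonical selections fall short of $\rho$. If a heavy item is missing, the adversary can leave at most $n-1$ heavy items, so $f-\lambda\le8n-5+O(\varepsilon)$. If a connector is missing, the adversary can leave at most $n$ heavy items, so $f-\lambda\le8n+1+O(\varepsilon)$ by (4).

Now consider a canonical selection with light items $I$, and an attack of size $n$.

- Suppose that the attack removes $k\ge1$ connectors. Then $w(Z)\ge8n+\frac12+8k$. Since $8k-12\lfloor k/2\rfloor\ge4$, inequality (4) gives $f>\rho$.
- Suppose that it removes no connector and at least one light item. Then $w(Z)\ge8n+8$, and (3) gives $f>\rho$.
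- Otherwise, it removes $n$ heavy items and leaves a set $J$ of $n$ heavy items. By (2) and (3), we have $f\le\rho-\varepsilon^2/8$ if $c(I)+c(J)=B$, and $f\ge\rho+\varepsilon^2/8$ if not.

Thus some selection has $\varphi(S)\ge\rho$ exactly when $(\ast)$ holds. This proves Theorem 4.

For Theorem 2, let all light values be zero and restrict the instance to a canonical selection. An attack achieves $f\le\rho$ exactly when some $n$ heavy items sum to $B$, which is Subset Sum. ∎

### E. Proof of Theorem 5

Given integers $c_1\le\dots\le c_m$ with $m=2n$, it is NP-hard to decide whether some $n$ of them sum to zero. To see this, take a Subset Sum instance with $n$ numbers and target $B$, append $n$ zeros, and replace every number $c$ by $nc-B$.

For a small $\eta>0$, put $s_0=0$, $s_{m+1}=1$, and
$$s_i=\tfrac12+\eta c_i+\eta^2i\qquad(1\le i\le m).$$
The sequence is strictly increasing, and $s_1,\dots,s_m\in[\frac13,\frac23]$. Define
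$$E(x)=x_0^2+x_{m+1}^2+\sum_{i=0}^m\frac{(x_{i+1}-x_i)^2}{s_{i+1}-s_i},\qquad P_I=2x_0+2x_{m+1}-E(x)+\eta^2\sum_{i\in I}x_i^2$$
for $I\subseteq\{1,\dots,m\}$. By the Cauchy–Schwarz inequality, $x_i^2\le2E(x)$ for every $i$. Hence Lemma 5 applies for small $\eta$. The graph is the cycle $Y,x_0,\dots,x_{m+1}$ with a pendant vertex at each of $x_1,\dots,x_m$.

Let $x^*$ maximize $P_\emptyset$ over a coordinate subspace. For $y$ in that subspace, $P_\emptyset(x^*+y)=P_\emptyset(x^*)-E(y)$. Together with $x_i^2\le 2E(x)$, this shows that over the same subspace
$$\max P_I=P_\emptyset(x^*)+\eta^2\sum_{i\in I}(x_i^*)^2+O(\eta^4).\tag{5}$$

The unperturbed maxima are found by linear interpolation in $s_i$.

- With no constraint, the maximum is $2$.
- With $x_0=0$, it is $\frac12$, attained at $x_i^*=s_i/2$.
- With $x_{m+1}=0$, it is $\frac12$, attained at $x_i^*=(1-s_i)/2$.
- With $x_i=0$ for one $i\in\{1,\dots,m\}$, the left and right parts contribute $s_i/(1+s_i)$ and $(1-s_i)/(2-s_i)$. Each is at most $\frac25$, and their sum is at least $\frac35$.

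Let $K=1$ and $N=m+2+n$. If a selection omits $x_0$ or $x_{m+1}$, the adversary can ensure that both are absent, and the value is zero. If it omits another $x_i$, the adversary removes $x_0$, and the value is at most $\frac25+O(\eta^2)$.

Every other selection consists of all the $x_i$ and a set $I$ of $n$ pendant vertices. The best attack on it removes $x_0$ or $x_{m+1}$. By (5), its value is
$$\frac12+\frac{\eta^2}4\min\Big\{\sum_{i\in I}s_i^2,\ \sum_{i\in I}(1-s_i)^2\Big\}+O(\eta^4)=\frac12+\frac{n\eta^2}{16}-\frac{\eta^3}4|c(I)|+O(\eta^4).$$
This reaches $\rho=\frac12+\frac{n\eta^2}{16}-\frac{\eta^3}8$ exactly when $c(I)=0$. ∎

### F. Proof of Theorem 6

We reduce from Vertex Cover. Take a graph on $\{1,\dots,n\}$ with at least two edges, and a bound $k\le n$. Let $M=100n^4$ and $\ell_i=10n^3+2ni^2+i$, so that $10n^3<\ell_i\le13n^3$.

Create a path with $\ell_i$ vertices for each vertex $i$, and a path with $M-\ell_i-\ell_j$ vertices for each edge $ij$. Let $V$ be the vertex set of the disjoint union of these paths.

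We claim that a collection of the paths has exactly $M$ vertices if and only if it consists of the paths of $i$, $j$, and $ij$ for some edge $ij$. Two edge paths together have more than $M$ vertices, and all vertex paths together have fewer. So the collection contains exactly one edge path, say that of $ij$. The remaining paths have $\ell_i+\ell_j\in(20n^3,26n^3]$ vertices, so there are exactly two of them. Finally, since $i+j<2n$, the sum $\ell_i+\ell_j$ determines $i+j$ and $i^2+j^2$, and hence $\{i,j\}$. This proves the claim.

Let $\Lambda$ be the Laplacian of the union of the paths. Put $C=I-\Lambda/8$, $b=\mathbf 1$, and $\sigma_Y^2=|V|+1$. The covariance graph is a subgraph of a fan, and $C$ has the stated entries and eigenvalues.

If $T$ is a union of whole paths, then $C_{TT}\mathbf 1=\mathbf 1$, so $f(T)=|T|$. In particular $f(V)<\sigma_Y^2$, so $\Sigma$ is positive definite. For every other $T$, substituting the indicator vector of $T$ in (1) gives $f(T)\ge|T|+\frac18$.

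Let $N=|V|-k$ and $K=N-M$, which is nonnegative because there are at least two edges. Then $\varphi(S)\ge M+\frac18$ exactly when $S$ contains no union of whole paths with $M$ vertices. By the claim, this means that for every edge $ij$, the $k$ omitted observations meet the path of $i$, $j$, or $ij$.

An omission on the path of $ij$ can be moved to the path of $i$. So such a selection exists exactly when there is a vertex cover of size at most $k$. All numbers in the instance are polynomially bounded. ∎

### G. Proof of Lemma 2

Fix optimal options $(o_i)$ and a minimizing allocation $(a_i)$ for them. For a nonzero integer $\delta\in[-\Delta,\Delta]$, let
$$e_i(\delta)=g_{o_i}(a_i+\delta)-g_{o_i}(a_i),$$
with value $+\infty$ if $a_i+\delta$ is out of range. Let $L_\delta$ consist of $2\Delta$ groups with the smallest $e_i(\delta)$, and let $\theta_\delta$ be the largest of their values. The *core* is the union of the sets $L_\delta$. It contains at most $4\Delta^2$ groups.

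The algorithm enumerates all possibilities for the sets $L_\delta$ and for the pairs $(o_i,a_i)$ on the core. For each other group, it allows only those pairs that satisfy $e_i(\delta)\ge\theta_\delta$ for every $\delta$. By dynamic programming over the groups, it then maximizes $\sum_ig_{o_i'}(a_i')$ subject to total size at most $N$ and $\sum_ia_i'=K$. It computes the true value of each resulting choice $(o_i')$ by a second dynamic program, and returns the best one.

For the correct guess, the fixed optimum is feasible, so $\sum_ig_{o_i'}(a_i')$ is at least the optimal value. It remains to show that $(a_i')$ is a minimizing allocation for $(o_i')$. Write $e_i'(\delta)$ for the increments of this solution.

Suppose that some allocation $(a_i'+\delta_i)$ gives a smaller sum. The nonzero $\delta_i$ sum to zero. Order them by taking a positive term whenever the partial sum is nonpositive, and a negative term otherwise. All partial sums then lie in $(-\Delta,\Delta]$. By the pigeonhole principle, we can repeatedly split off zero-sum parts with at most $2\Delta$ terms. One of these parts satisfies $\sum e_i'(\delta_i)<0$.

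In this part, replace each non-core group $i$ in turn by a group $j\in L_{\delta_i}$ that the part does not currently use, and assign the change $\delta_i$ to $j$. Such a group exists because $|L_{\delta_i}|=2\Delta$. The sum does not increase, because $e_j'(\delta_i)\le\theta_{\delta_i}\le e_i'(\delta_i)$.

We obtain an improving change of the allocation that involves only core groups. The two solutions agree on the core, so this change also improves $(a_i)$, a contradiction. ∎

### H. Proof of Theorem 7

By (F1), we may ignore the vertices outside the component of $Y$, except to pad the final selection. Root the block tree at $Y$. For $u\ne Y$, let $V_u$ be the set of vertices that $u$ separates from $Y$. Write $f_u$ for the function (1) with target $u$.

Let $H$ be a block whose vertex closest to $Y$ is $v$. The *branch* of $H$ consists of $H-v$ and the sets $V_u$ for $u\in H-v$. The branches at the same vertex $v$ are disjoint and pairwise non-adjacent, so $f_v$ is additive over them. For a subset $S$ of the branch, define
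$$g_S(a)=\min_{|A|\le a}f_v(S\setminus A).$$

Working upward from the leaves, we compute sets $Z_u(k)\subseteq V_u$ of size at most $k$ that maximize $f_u$. A *candidate* for $H$ is a set of the form
$$(R\setminus\{v\})\cup\bigcup_{u\in R\setminus\{v\}}Z_u(k_u),$$
where $R$ is a connected vertex set of $H$ that contains $v$, and $0\le k_u\le|V_u|$.

The set $R$ meets each thread in at most three subpaths, since each of them contains $v$ or an end of the thread. Also, $V_u$ is empty unless $u$ is one of the at most $2r$ ends of threads. Hence there are $|V|^{O(r)}$ candidates.

*Claim.* For every subset $S$ of the branch, there is a candidate $S'$ with $|S'|\le|S|$ and $g_{S'}(a)\ge g_S(a)$ for all $a$.

To prove this, let $R$ be the component of $v$ in the subgraph of $H$ induced by $v$ and the vertices of $S$. Let $k_u=|S\cap V_u|$, and let $S'$ be the resulting candidate. By (F1), the vertices of $S$ outside $R$ and outside the sets $V_u$ with $u\in R\setminus\{v\}$ are irrelevant. By (F2), removing $u$ is at least as damaging as removing vertices of $V_u$. So some optimal attack $A$ on $S'$ lies in $R\setminus\{v\}$.

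In formula (1) for $f_v(S\setminus A)$, maximizing over the variables of $S\cap V_u$ contributes the term $f_u(S\cap V_u)\,x_u^2$. Replacing $S\cap V_u$ by $Z_u(k_u)$ does not decrease this term. Therefore
$$g_{S'}(a)=f_v(S'\setminus A)\ge f_v(S\setminus A)\ge g_S(a),$$
which proves the claim.

Taking $a=0$, we can compute each $Z_v(k)$ by a knapsack dynamic program over the candidates of the branches at $v$.

It remains to combine the branches at $Y$. The target has at most $\Delta=2r$ neighbors in each of them, so $g_S(\Delta)=0$. The profiles of all candidates can thus be computed by exhaustive search with $|V|^{O(r)}$ operations.

Apply Lemma 2 with these branches as groups and their candidates as options. If necessary, add empty groups until $m\ge2\Delta$, and replace $K$ by $\min\{K,m\Delta\}$. The profiles are nonincreasing and $f$ is additive over the branches, so the objective of Lemma 2 equals $\varphi$. By the claim, the result is an optimal selection. Every number used is a sum or difference of polynomially many variance reductions, so it has polynomial length. ∎

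### I. Proof of Lemma 3

*Step 1: any two disjoint connected sets are joined by fewer than $\beta=t^{2t}$ edges.* Otherwise, one of the sets contains $t^t$ distinct ends of these edges. Lemma 4 with $m=t$ then gives an $F_t$ minor, whose hub is the other set.

*Step 2: every cycle $\Omega$ contains at most $3t\beta$ vertices of degree at least three in $G$.* Such a vertex has a neighbor outside $\Omega$ or is an end of a chord.

By Step 1, each component of $G-\Omega$ has fewer than $\beta$ neighbors on $\Omega$. If $t\beta$ vertices of $\Omega$ had outside neighbors, we could greedily match $t$ of them to distinct adjacent components. This would give an $O_t$ minor.

Next, delete an edge of $\Omega$ to obtain a path $Q$. Each chord spans a subpath of $Q$ with at least two edges. By Step 1, each edge of $Q$ lies in fewer than $\beta$ of these spans. If there were $t\beta$ chords, then $t$ of them would have pairwise edge-disjoint spans. Reroute $\Omega$ along these chords. Their $t$ left ends lie on the new cycle, and each has its own neighbor outside it. This again gives an $O_t$ minor.

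So fewer than $t\beta$ vertices of $\Omega$ have outside neighbors, and fewer than $2t\beta$ are ends of chords.

*Step 3: the blocks.* Let $H$ be a 2-connected block. If at most one of its vertices has degree at least three in $G$, then $H$ is a cycle, and hence a union of two threads.

Otherwise, replace each maximal thread of $H$ by an edge. The result is a loopless 2-connected multigraph. Its cycles have length at most $3t\beta$ by Step 2, and its bonds (minimal edge cuts) have fewer than $\beta$ edges by Step 1.

Wu [20] proved that a loopless 2-connected multigraph with longest cycle of length $c$ and largest bond of size $c^*$ has at most $cc^*/2$ edges; see also [14]. Hence $H$ is a union of at most $3t\beta^2/2$ threads. ∎
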